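# Optimal Convergence to a Reproducible Equilibrium in Zero-Sum Markov Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A vanishing duality gap does not say which equilibrium self-play approaches, or whether the policies converge at all. We ask how fast uncoupled bandit learners can converge to a *reproducible* equilibrium, one determined by the game and not by the randomness of the run. For discounted zero-sum Markov games with bounded hitting times, the optimal rate is $t^{-1/4}$ up to logarithmic factors. Our algorithm, Anchored Debiased TD Learning (ADTD), keeps the played policies within $\widetilde{\mathcal O}(t^{-1/4})$ of the statewise analytic center of the equilibrium set at all rounds, with high probability. It also retains the duality gap bound of Zhang (2026, Theorem 1) and estimates the value at rate $\widetilde{\mathcal O}(t^{-1/2})$. Conversely, on a fixed family of well-conditioned $4\times2$ games, no uncoupled learners converge uniformly at rate $o(t^{-1/4})$ to any selection of equilibria, even if they share randomness and signal through their play. On that family, $\widetilde{\mathcal O}(t^{-1/2})$ becomes possible once the limit may be random or the opponent's actions are observed.

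## 1 Introduction

In a zero-sum Markov game (Shapley, 1953), two players jointly control rewards and transitions. We consider players who learn an unknown game along one trajectory. Each sees the states, the rewards, and its own actions, but never the opponent's actions or policies.

Last-iterate guarantees for this model have improved steadily. Under a uniform hitting time assumption, Wei et al. (2021) bound the distance to the *set* of equilibria. Cai et al. (2023) bound the duality gap at every round, and Zhang (2026) improves their rate to $\widetilde{\mathcal O}(t^{-1/4})$ using log-barrier regularization and temporal difference (TD) learning.

When equilibria are not unique, none of these guarantees gives the policies a limit. They allow the policies to drift along the equilibrium set, and they allow two runs to end far apart. The distinction already appears in Zhang (2026): the rationality result there assumes that the opponent's policy converges, a property that the self-play theorem does not supply. It also matters after training, since different equilibria perform differently against imperfect opponents. We therefore ask:

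> *Can the policies of uncoupled learners converge to a single equilibrium that depends only on the game, and what is the best possible rate?*

**Our results.** They can, and the optimal exponent is $1/4$. ADTD converges at rate $\widetilde{\mathcal O}(t^{-1/4})$ to an explicitly defined central equilibrium (Theorem 1). No pair of learning rules and no choice of limit gives a better uniform exponent (Theorem 2). For the central equilibrium, the lower bound also holds on almost every individual game of the hard family (Corollary 3). On this family, the obstruction disappears if we give up either reproducibility or hidden actions (Proposition 4).

*Table 1. High-probability guarantees under bandit feedback, with game parameters suppressed and $\nu>0$ fixed.*

| Work | Quantity controlled | Rate |
|---|---|---|
| Wei et al. (2021) | Distance to the equilibrium set, final iterate | $\widetilde{\mathcal O}(t^{-1/8})$ |
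| Cai et al. (2023) | Duality gap, all rounds | $\widetilde{\mathcal O}(t^{-1/(9+\nu)})$ |
| Zhang (2026) | Duality gap, all rounds | $\widetilde{\mathcal O}(t^{-1/4})$ |
| **Theorem 1** | **Distance to one fixed equilibrium, and duality gap, all rounds** | $\widetilde{\mathcal O}(t^{-1/4})$ |
| **Theorem 2** | **Distance to any equilibrium selection, all rounds** | $\Omega(t^{-1/4})$ |

**Technical ideas.** At regularization temperature $\tau$, an error of order $\tau$ in the continuation values is harmless for the duality gap, but it can move the selected policy by a constant. The usual TD target has a bias of this order. We show that, to first order, the bias is $\tau$ times an *integer* that both players can read from the rewards and transitions. Removing it makes the values accurate to order $\tau^2$. We also keep the oscillations of the policy solver out of the played policies.

The lower bound starts from the fact that players who stay within $\epsilon$ of their limit for $T$ rounds can exchange only about $T\epsilon^2$ bits. We prove that they then cannot detect a rotation of the equilibrium set about that limit by an angle much smaller than $1/(\epsilon\sqrt T)$. A topological argument shows that every continuous selection must respond to some such rotation. Hence $\epsilon\gtrsim1/(\epsilon\sqrt T)$.

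## 2 Preliminaries

**Notation.** Products $p\circ u$ and quotients of vectors are coordinatewise. For a matrix, $\|M\|_\infty$ is the largest absolute entry. The letter $C$ denotes a universal constant that may change between occurrences.

**Games and feedback.** The game has $S$ states, action sets $\mathcal A,\mathcal B$ of sizes $A,B$, mean rewards $r(s,a,b)$, transition kernel $P$, and discount $\gamma\in[0,1)$. Put
$$d=A+B,\qquad H=(1-\gamma)^{-1},\qquad \mathcal Z=\Delta(\mathcal A)\times\Delta(\mathcal B)\subset\mathbb R^d .$$
Only $r$ and $P$ are unknown. The first player maximizes the discounted value $V^{x,y}$, the second minimizes it, and $V^\star$ is the equilibrium value. The duality gap is
$$\operatorname{Gap}(x,y)=\max_s\Big\{\max_{x'}V^{x',y}(s)-\min_{y'}V^{x,y'}(s)\Big\}.$$

At round $t\ge0$ the players hold stationary policies $\pi_t=(x_t,y_t)$, so $\pi_t(s)\in\mathcal Z$. Their actions are drawn independently from $\pi_t(s_t)$ with fresh randomness. Both then observe the realized reward $r_t\in[0,1]$ and the next state. An *uncoupled rule* chooses a player's policy from its own past actions and the past rewards and states. In the lower bounds, the rules may also use a shared random seed.

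**Assumption 1 (Uniform hitting time).** Under every stationary policy pair, the expected time to reach any state from any other is at most $L<\infty$. The players do not know $L$.

**Local games.** For $w\in[0,1]^S$, let
$$M_s(w)_{ab}=(1-\gamma)r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)\,w(s'),$$
and let $(\mathcal Tw)(s)$ be the value of this matrix game. The map $\mathcal T$ is a $\gamma$-contraction with fixed point $w^\star=V^\star/H$. For a matrix $M$ and $p=(x,y)$, write
$$\mu_M(p)=x^\top My,\qquad F_M(p)=(-My,\;M^\top x),\qquad \operatorname{gap}_M(p)=\max_a(My)_a-\min_b(M^\top x)_b .$$
The linear map $F_M$ is skew-symmetric. We use two results of Zhang (2026, Lemmas 4 and 9).

* **(F1)** For every policy pair $\pi$ and $w\in[0,1]^S$, we have $\operatorname{Gap}(\pi)\le2H^2\big(\max_s\operatorname{gap}_{M_s(w)}(\pi(s))+\|\mathcal Tw-w\|_\infty\big)$.
* **(F2)** Under Assumption 1 and arbitrary adaptive play, the following holds with probability at least $1-\delta$. Starting from any round $j$, every state supplies a transition within $C(L+1)\log(CS(j+2)^2/\delta)$ rounds.

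**Central points.** Let $p_\tau(M)$ be the unique saddle point on $\mathcal Z$ of $x^\top My+\tau\sum_a\log x_a-\tau\sum_b\log y_b$. At $p=p_\tau(M)$, the optimality conditions are
$$\frac{\tau}{x_a}=\mu_M(p)-(My)_a+A\tau,\qquad \frac{\tau}{y_b}=(M^\top x)_b-\mu_M(p)+B\tau. \tag{1}$$
They imply $\operatorname{gap}_M(p)\le d\tau$ and
$$\langle F_M(p)-\tau/p,\;h\rangle=0\qquad\text{for all }h\in\mathcal Z-\mathcal Z. \tag{2}$$

**The central equilibrium.** Fix a state $s$, put $M^\star=M_s(w^\star)$, and let $J=F_{M^\star-w^\star(s)\mathbf 1\mathbf 1^\top}$. The saddle points of $M^\star$ form the polytope $\mathcal Z^\star=\{p\in\mathcal Z:Jp\ge0\}$.

Call an action *essential* if some saddle point uses it, and let $I$ be the set of essential actions of both players. On $\mathcal Z^\star$ we have $(Jp)_i=0$ for $i\in I$ and $p_i=0$ for $i\notin I$. Define
$$\omega_i(p)=p_i\quad(i\in I),\qquad \omega_i(p)=(Jp)_i\quad(i\notin I).$$
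By strict complementarity (Goldman and Tucker, 1956), some $p\in\mathcal Z^\star$ has $\omega(p)>0$. The *analytic center* $\pi^\circ(s)$ is the unique maximizer of $\sum_i\log\omega_i(p)$ on $\mathcal Z^\star$. By (F1), the pair $\pi^\circ$ is a Nash equilibrium of the Markov game. We call it the *central equilibrium*.

A bound on policy distance must depend on the conditioning of the game. Let $\kappa\ge1$ be the least number such that, at every state,
$$\min_i\omega_i(\pi^\circ(s))\ge\frac1\kappa,\qquad \min_{\bar p\in\mathcal Z^\star}\|p-\bar p\|_1\le\kappa\operatorname{gap}_{M^\star}(p)\quad\text{for all }p\in\mathcal Z. \tag{3}$$
It is finite in every game by Hoffman's (1952) error bound. The second inequality is the kind used by Wei et al. (2021, Theorem 2).

## 3 Algorithm Design

ADTD works in epochs $k=0,1,\ldots$, during which the value estimate $w$ and the temperature are fixed. With $\beta=1/(1000dH)$ and a sufficiently large universal constant $C_0$, epoch $k$ uses
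$$\tau=100(1-\beta)^k,\qquad \varepsilon=\frac{\min\{1,d\tau\}}{100},\qquad \Lambda=C_0\log\frac{Sd(k+2)}{\delta\varepsilon},\qquad \eta=\frac{\tau\varepsilon^2}{1152\Lambda},\qquad\rho=\frac{\eta\tau}4 .$$
Each state follows a schedule indexed by its own visits, and $\pi_t(s)$ is the pair scheduled for its next visit. The only payoff signal is the TD target $Y_t=(1-\gamma)r_t+\gamma w(s_{t+1})$. We describe the schedule at one state, writing $M=M_s(w)$.

**Moving between central points.** The state enters the epoch with an *anchor* $q\in\mathcal Z$ near the previous central point. We look for the new central point in the form $q\circ u$, where
$$u\in\mathcal U=\{u\in[1/2,2]^d:\ q\circ u\in\mathcal Z\}.$$
Early iterates may be inaccurate, so the players execute only a fraction $\lambda_n=\min\{1,\varepsilon(1+\rho)^{n/2}\}$ of the proposed move. Let $N$ be the first index with $\lambda_N=1$, and start from $u_0=\mathbf 1$.

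Step $n<N$ takes two visits. The players use $q$ at the first visit and $q\circ(\mathbf 1+\lambda_n(u_n-\mathbf 1))$ at the second. Let $g,g'\in\mathbb R^d$ be the vectors $Y_t\,(-\mathbf e_{a_t},\mathbf e_{b_t})$ at these two visits, where $\mathbf e_i$ is a standard basis vector. Set
$$\widehat g_n=\frac1{\lambda_n}\left(\frac{g'}{\mathbf 1+\lambda_n(u_n-\mathbf 1)}-(1-\lambda_n)g\right),\qquad u_{n+1}=\Pi(u_n-\eta\widehat g_n), \tag{4}$$
where
$$\Pi(v)=\arg\min_{u\in\mathcal U}\Big\{\tfrac12\|u-v\|_2^2-\eta\tau\sum_i\log u_i\Big\}.$$
By linearity, $\widehat g_n$ has conditional mean $q\circ F_M(q\circ u_n)$. Both formulas separate over the players, so each player computes only its own block. The new anchor is $q^+=q\circ u_N$.

**Removing the first-order TD bias.** Consider a game with one column and two rows. With payoffs $(0,0)$, the analytic center is uniform. With payoffs $(0,\tau)$, the central point gives the first row probability $(3-\sqrt5)/2$, however small $\tau$ is. Value errors of order $\tau$ therefore change the limit.

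Such errors arise because each inessential action costs its owner about $\tau$ at the central point. The players count these actions as follows.

1. They play $q^+$ for $\lceil\Lambda/(\tau\varepsilon)^2\rceil$ visits and record the average TD target $\widehat\mu$.
2. For each of the $d$ actions $i$ in turn, its owner mixes action $i$ into its block of $q^+$ with weight $\varepsilon$, while the other player keeps its block. Over $\lceil16\Lambda/(\tau\varepsilon^2)\rceil$ visits, they record the average TD target $\widehat\mu_i$.
3. They *flag* action $i$ if $|\widehat\mu_i-\widehat\mu|>\varepsilon\sqrt\tau$.

Let $\widehat n_1,\widehat n_2$ count the flagged actions of the two players. The debiased target is
$$z(s)=\operatorname{clip}\big(\widehat\mu+\tau(\widehat n_1-\widehat n_2),\,0,\,1\big). \tag{5}$$

**Updating the value estimate.** We use the clipped correction of Zhang (2026), with a constant step:
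$$w^+=w+\tfrac1{100}\operatorname{clip}(z-w,-\tau,\tau). \tag{6}$$
Since $z$ is a function of rewards and states, both players hold the same $w$.

**Pseudocode.**

> **Algorithm 1: Anchored Debiased TD Learning (ADTD).**
> **Input:** $S,A,B,\gamma,\delta$, and the player index.
> **Initialize:** uniform anchors and $w\equiv1/2$.
> For $k=0,1,\ldots$:
> 1. At each state, on its successive visits, run $N$ steps of (4), compute (5), and then keep playing $q^+$.
> 2. When every state has finished, apply (6) and replace each anchor $q$ by $q^+$.

## 4 Theoretical Guarantees

We state the upper bound first and then show that its exponent cannot be improved. Below, $\widetilde{\mathcal O}$ hides logarithmic factors in $S,d,t+2$, and $1/\delta$.

**Theorem 1 (Convergence to the central equilibrium).** *Suppose Assumption 1 holds and both players run ADTD. Let $w^{(t)}$ be the value estimate at round $t$, and put*
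$$\mathcal E_t=\left(\frac{d^3H(L+1)}{t+1}\right)^{1/4}.$$
*With probability at least $1-\delta$, simultaneously for all $t\ge0$,*
$$\max_s\|\pi_t(s)-\pi^\circ(s)\|_1=\widetilde{\mathcal O}\big(\kappa^2d^2H^3\mathcal E_t\big),$$
$$\operatorname{Gap}(\pi_t)=\widetilde{\mathcal O}\big(H^2\mathcal E_t\big),\qquad \|Hw^{(t)}-V^\star\|_\infty=\widetilde{\mathcal O}\big(\kappa^2dH^4\mathcal E_t^2\big).$$

The algorithm needs neither $\kappa$, $L$, nor a horizon. Its gap bound is free of $\kappa$ and is no worse than that of Zhang (2026, Theorem 1). Unlike the algorithm in that work, ADTD takes $\delta$ as an input, and we do not prove that it is rational against other opponents.

For the lower bound, let $\mathbb S$ be the unit sphere of the three-dimensional space $E=\{v\in\mathbb R^4:\sum_av_a=0\}$. For $n\in\mathbb S$ and $|c|\le1/8$, the game $G(n,c)$ has one state, actions $a\in\{1,2,3,4\}$ and $b\in\{\pm1\}$, and Bernoulli rewards with means
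$$r(a,b)=\frac12+\frac{b\,(n_a-c)}{16}.$$
Call this family $\mathcal G$. The equilibria of $G(n,c)$ are the pairs with $\langle n,x\rangle=c$ and $y=y^\star:=(1/2,1/2)$. Appendix B.1 shows that $\kappa\le224H$ throughout $\mathcal G$, so Theorem 1 applies uniformly to the family.

**Theorem 2 (Lower bound for every selection).** *Fix any pair of uncoupled rules, any integer $t_0\ge1$, and any map $\sigma$ that assigns to each $G\in\mathcal G$ one of its equilibria. Then some $G\in\mathcal G$ satisfies*
$$\mathbb P_G\Big(\|\pi_t-\sigma(G)\|_1\le10^{-6}\,t^{-1/4}\ \text{ for all }t\ge t_0\Big)<\frac34 .$$

The rules may know $\mathcal G$, explore freely before $t_0$, and encode messages in their policies. The selection $\sigma$ need not be regular and may be tailored to the rules. The time $t_0$ must be common to all games. For the central equilibrium, we can drop that requirement too.

**Corollary 3 (Individual games).** *For every pair of uncoupled rules and Lebesgue almost every $G\in\mathcal G$,*
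$$\limsup_{t\to\infty}\,t^{1/4}\|\pi_t-\pi^\circ\|_1>0\qquad\mathbb P_G\text{-almost surely}.$$

The next result identifies the cause of the slowdown. It also shows that Theorem 2 cannot follow from a duality gap lower bound on $\mathcal G$.

**Proposition 4 (Both restrictions are needed).** *In each case below, there are rules such that, for every $G\in\mathcal G$, with probability at least $1-\delta$, the policies are within $\widetilde{\mathcal O}((t+1)^{-1/2})$ of a single equilibrium at all rounds. The constants do not depend on $G$.*

1. *The rules are uncoupled, and the equilibrium may depend on the run.*
2. *The first player observes the opponent's actions, and the equilibrium depends only on $G$.*

**Proof sketch.** Consecutive central points differ by bounded coordinate ratios, so the new one lies in the search region of (4). The solver's error decreases as fast as $\lambda_n$ increases. The played policy therefore stays within $\mathcal O(\varepsilon)$ of the segment joining the two central points.

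Ignoring game parameters, debiasing gives $\|w-w^\star\|_\infty=\mathcal O(\tau^2)$. This puts both ends of the segment within $\mathcal O(\tau)$ of $\pi^\circ$. An epoch takes $\widetilde{\mathcal O}(\tau^{-4})$ rounds, which yields Theorem 1 (Appendix A).

For Theorem 2, a faster rate would make $\sigma$ continuous and nearly invariant under rotations of the equilibrium plane about the selected point. By the hairy ball theorem, every point near the uniform distribution is selected on some plane. Rotating two such planes until they coincide gives a contradiction (Appendix B). Appendix C proves the remaining statements.

## 5 Related Work

**Last-iterate convergence.** The closest work is Zhang (2026), whose model, clipped value update, and facts (F1) and (F2) we use. Fiegel et al. (2026) obtained a $\widetilde{\mathcal O}(t^{-1/4})$ gap in matrix games with the log barrier. Hait et al. (2026) obtain $\widetilde{\mathcal O}(t^{-1/2})$ when actions are observed.

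Fiegel et al. (2025) give a $t^{-1/4}$ lower bound for the duality gap in $L^2$. Their comparison of reward laws holds the opponent's policy fixed across the candidate games, and they remark that players could pass information through their policies. Theorem 2 concerns a different quantity and accounts for such information.

Recovering the feedback of an unplayed policy by differencing, as in (4), comes from Cai et al. (2025); see also Maiti et al. (2026). Fiegel et al. (2025) use a gradual handover between solvers.

**Equilibrium selection.** Convergence of the central path to the analytic center is classical in linear programming (Megiddo, 1989). Tatarenko and Kamgarpour (2020) prove payoff-based convergence to the least-norm equilibrium of a monotone game and leave the rate open. We know of no earlier rate or matching lower bound for a selected equilibrium in the bandit Markov model.

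**Information and topology.** Lemma 10 adapts the symmetric strong data processing method of Liu et al. (2017) and Hadar et al. (2019). Their parties hold independent copies of a correlated pair and exchange explicit messages. Here the players control the sampling distributions, and the rewards serve as both data and channel. Topological obstructions to replicability also appear in statistical learning (Chase et al., 2023).

## 6 Conclusion

Uncoupled learners can converge to a canonical equilibrium of an unknown Markov game at rate $\widetilde{\mathcal O}(t^{-1/4})$. No reproducible limit admits a better uniform exponent, even with signalling. The optimal dependence on $\kappa,d,H$, and $L$ remains open, as does a version of ADTD that needs no confidence parameter.

## Appendix A. Proof of Theorem 1

A subscript $k$ refers to epoch $k$. At a fixed state, write $p^{(k)}=p_{\tau_k}(M_s(w_k))$. We show that the players track these points, locate the points relative to $\pi^\circ$, and then count rounds.

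### A.1 Tracking the central points

**Lemma 5 (Relative stability).** *Suppose $\|M'-M\|_\infty\le\tau/100$ and $(1-\beta)\tau\le\tau'\le\tau$. Then $p=p_\tau(M)$ and $p'=p_{\tau'}(M')$ satisfy $\|p'/p-\mathbf 1\|_2\le1/4$.*

*Proof.* Put $v=p'/p$ and $\varsigma=\sqrt{\tau'/\tau}\in[1-\beta,1]$. Apply (2) at $p$ with $h=p'-p$ and at $p'$ with $h=p-p'$. Adding and using skew-symmetry gives
$$\tau\sum_i(v_i-1)+\tau'\sum_i(v_i^{-1}-1)=\langle F_{M'-M}(p'),p\rangle\le\tau/50 .$$
Completing the square,
$$\sum_i\frac{(v_i-\varsigma)^2}{v_i}\le\frac1{50}+d(1-\varsigma)^2\le0.0201 .$$
In particular, every $v_i\le2$. Hence $\|v-\mathbf 1\|_2\le\sqrt{0.0402}+\sqrt d\,\beta\le1/4$. ∎

**Lemma 6 (Anchored learning).** *Let $p=p_\tau(M)$ and $u^\star=p/q$, and suppose $\|u^\star-\mathbf 1\|_2\le1/2$. Conditionally on the history before the epoch, with probability at least $1-(N+1)e^{-\Lambda}$,*
$$\lambda_n\|u_n-u^\star\|_2\le\varepsilon\qquad(0\le n\le N).$$

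*Proof.* The barrier term in $\Pi$ is $\rho$-strongly convex on $\mathcal U$, so $\Pi$ is $(1+\rho)^{-1}$-Lipschitz. Put $g^\star=q\circ F_M(p)$. Since $u^\star\in\mathcal U$, equation (2) gives $u^\star=\Pi(u^\star-\eta g^\star)$. From (4),
$$\|\widehat g_n-g^\star\|_2\le3\sqrt2/\lambda_n+\sqrt2\le6/\lambda_n .$$

Let $X_n=\lambda_n^2\|u_n-u^\star\|_2^2$. Using $\lambda_{n+1}^2\le(1+\rho)\lambda_n^2$, we obtain
$$X_{n+1}\le\frac{X_n+W_n+36\eta^2}{1+\rho},\qquad W_n=-2\eta\lambda_n^2\langle\widehat g_n-g^\star,\,u_n-u^\star\rangle .$$
By skew-symmetry, $W_n$ has mean zero given the history before step $n$. Also $|W_n|\le12\eta\sqrt{X_n}$.

Take $\theta=\rho/(144\eta^2)=2\Lambda/\varepsilon^2$ and $\chi=(1+\rho/2)/(1+\rho)$. Hoeffding's lemma yields
$$\mathbb E_n e^{\theta X_{n+1}}\le\exp\big(\chi\theta X_n+(1-\chi)/2\big).$$
Since $X_0\le\varepsilon^2/4$, Jensen's inequality and induction give $\log\mathbb Ee^{\theta X_n}\le\max\{\theta X_0,1/2\}\le\Lambda/2$. Thus $\mathbb P(X_n>\varepsilon^2)\le e^{-\Lambda}$, and a union bound finishes the proof. ∎

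Call an epoch *successful* if the following hold at every state:

* the conclusion of Lemma 6;
* $|\widehat\mu-\mu_M(q^+)|\le\tau\varepsilon$;
* each $\widehat\mu_i$ is within $\varepsilon\sqrt\tau/4$ of the mean TD target of the pair played in its block.

Under the hypothesis of Lemma 6, that lemma and the Azuma–Hoeffding inequality bound the failure probability by $S(N+2d+3)e^{-\Lambda}$. Since $1/\tau\le d/\varepsilon$, we have $N\le C\Lambda d^2\varepsilon^{-5}$. For large $C_0$, the failure probability is therefore at most $\delta/(2(k+2)^2)$.

After a successful epoch,
$$\|q^+-p^{(k)}\|_1\le\sqrt2\,\varepsilon,\qquad \|q^+/p^{(k)}-\mathbf 1\|_2\le2\varepsilon,\qquad\|p^{(k)}/q^+-\mathbf 1\|_2\le2\varepsilon. \tag{7}$$
Update (6) changes $M$ by at most $\tau/100$. Lemma 5 then gives
$$\|p^{(k+1)}/q^+-\mathbf 1\|_2\le\tfrac14(1+2\varepsilon)+2\varepsilon\le\tfrac12,$$
which is the hypothesis of Lemma 6 for the next epoch. In epoch $0$, the hypothesis follows from Lemma 5 because the uniform pair is $p_{100}(0)$.

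All epochs are therefore successful with probability at least $1-\delta/2$. We work on this event from now on.

For $k\ge1$, every pair scheduled in epoch $k$ satisfies
$$\operatorname{dist}_{\ell_1}\big(\pi_t(s),\,[p^{(k-1)},p^{(k)}]\big)\le4\varepsilon_k, \tag{8}$$
where the brackets denote a segment. Indeed, the second pair in step $n$ is within $\lambda_n\|q\|_2\|u_n-u^\star\|_2\le\sqrt2\,\varepsilon_k$ of $(1-\lambda_n)q+\lambda_np^{(k)}$. Both anchors obey (7), and mixing in one action moves $q^+$ by at most $2\varepsilon_k$.

### A.2 A first-order value bound

The following argument is that of Zhang (2026, Lemma 8), specialized to our schedule.

**Lemma 7 (Bellman residual).** *For every $k$, $\|\mathcal Tw_k-w_k\|_\infty\le5d\tau_k$. Consequently, $e_k:=\|w_k-w^\star\|_\infty\le5dH\tau_k$.*

*Proof.* The claim holds at $k=0$. Suppose it holds at $k$. By success, (7), and $\operatorname{gap}_M(p^{(k)})\le d\tau$,
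$$\|z-\mathcal Tw\|_\infty\le\tau\varepsilon+\sqrt2\,\varepsilon+d\tau+d\tau\le3d\tau,$$
where the last $d\tau$ bounds the correction in (5).

A coordinate whose residual has magnitude at least $(3d+1)\tau$ therefore moves by $\tau/100$ toward its Bellman target. That target moves by at most $\gamma\tau/100$. The new residual has magnitude at most $5d\tau-\tau/(100H)\le5d\tau_{k+1}$. Every other residual has new magnitude at most $(3d+1.02)\tau\le5d\tau_{k+1}$. Contraction of $\mathcal T$ gives the bound on $e_k$. ∎

### A.3 Central points near the analytic center

Put $K=11\kappa dH$. At the fixed state $s$, let $n_1,n_2$ be the numbers of inessential actions of the two players.

**Lemma 8 (Expansion at the center).** *Suppose $\|M-M^\star\|_\infty\le e\le5dH\tau$, and let $p=p_\tau(M)$. Then:*

1. *$\tau/p_i\le K\tau$ for $i\in I$, and $\tau/p_i\ge1/K$ for $i\notin I$.*
2. *$|\mu_{M^\star}(p)+\tau(n_1-n_2)-w^\star(s)|\le4K^2\tau^2$.*
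3. *$\|p-\pi^\circ(s)\|_1\le4e/\tau+6K^2\tau$.*

*Proof.* Write $p^\circ=\pi^\circ(s)$ and $\omega^\circ=\omega(p^\circ)$. Define $\widehat\omega_i=p_i$ for $i\in I$ and $\widehat\omega_i=\tau/p_i$ for $i\notin I$. Let $\xi=F_{M-M^\star}(p)$, so that $\|\xi\|_\infty\le e$ and $\langle\xi,p\rangle=0$. By skew-symmetry, (2) becomes
$$\langle\tau/p,h\rangle+\langle p,Jh\rangle=\langle\xi,h\rangle\qquad(h\in\mathcal Z-\mathcal Z). \tag{9}$$

*Part 1.* Taking $h=p^\circ-p$ gives $\sum_i\omega_i^\circ/\widehat\omega_i\le d+2e/\tau\le11dH$. By (3),
$$\sum_i1/\widehat\omega_i\le K, \tag{10}$$
which proves the claim.

*Part 2.* Since $\operatorname{gap}_{M^\star}(p)\le d\tau+2e$, there is $\bar p=(\bar x,\bar y)\in\mathcal Z^\star$ with $\|p-\bar p\|_1\le K\tau$. Put $\bar\omega=\omega(\bar p)$. Equation (1) and $|\mu_M(p)-w^\star(s)|\le d\tau+e$ imply $|\tau/p_i-(Jp)_i|\le2d\tau+2e$. Hence
$$\|\widehat\omega-\bar\omega\|_\infty\le3K\tau. \tag{11}$$
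Expanding the payoff around $\bar p$ gives
$$\mu_{M^\star}(p)-w^\star(s)=(x-\bar x)^\top M^\star(y-\bar y)-\sum_{i\in\mathcal A\setminus I}p_i\bar\omega_i+\sum_{i\in\mathcal B\setminus I}p_i\bar\omega_i .$$
The first term has magnitude at most $K^2\tau^2$. For $i\notin I$ we have $p_i\widehat\omega_i=\tau$, and $\sum_{i\notin I}p_i\le K\tau$. By (11), the remaining terms are within $3K^2\tau^2$ of $\tau(n_2-n_1)$.

*Part 3.* Let $h=p^\circ-\bar p$. Equation (9) and the optimality of $p^\circ$ give, respectively,
$$\sum_i\frac{\omega_i^\circ-\bar\omega_i}{\widehat\omega_i}\le\frac e\tau\|h\|_1,\qquad \sum_i\frac{\omega^\circ_i-\bar\omega_i}{\omega_i^\circ}\ge0 .$$
Subtract the second from the first and use $2a(a+b)\ge a^2-b^2$:
$$\sum_i\frac{(\omega_i^\circ-\bar\omega_i)^2}{\widehat\omega_i\omega_i^\circ}\le\frac{2e}\tau\|h\|_1+\sum_i\frac{(\bar\omega_i-\widehat\omega_i)^2}{\widehat\omega_i\omega_i^\circ}\le\frac{2e}\tau\|h\|_1+9K^4\tau^2 .$$
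The last step uses (3), (10), (11), and $\kappa\le K$.

The vector $h$ is supported on $I$, and $\sum_{i\in I}p_ip_i^\circ\le2$. By Cauchy–Schwarz, the left side is at least $\|h\|_1^2/2$. Thus $\|h\|_1\le4e/\tau+5K^2\tau$. Adding $\|p-\bar p\|_1$ completes the proof. ∎

### A.4 A second-order value bound

**Lemma 9 (Debiased values).** *For every $k$, $e_k\le Q\tau_k^2$, where $Q=CdHK^2$.*

*Proof.* By Lemma 7, Lemma 8 applies to $p=p^{(k)}$ with $e=\gamma e_k$.

We first bound the counting error. Mixing in a row $a$ changes the mean TD target by $\varepsilon((My)_a-\mu_M)$, evaluated at $q^+$. The analogous statement holds for a column. Success, (7), and (1) therefore give
$$\left|\frac{|\widehat\mu_i-\widehat\mu|}{\varepsilon}-\frac\tau{p_i}\right|\le\frac{\sqrt\tau}4+\tau+3\varepsilon+d\tau\le\frac{\sqrt\tau}4+2d\tau .$$
If $\sqrt\tau\le1/(4K)$, this error is at most $\sqrt\tau/2$. In that case, Lemma 8 gives $\tau/p_i\le\sqrt\tau/4$ on $I$ and $\tau/p_i\ge4\sqrt\tau$ off $I$, so exactly the inessential actions are flagged. If $\sqrt\tau>1/(4K)$, incorrect flags change (5) by at most $d\tau\le16dK^2\tau^2$.

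Next, expand the bilinear payoff around $p$ and use (1) for the linear terms. By (7),
$$|\mu_M(q^+)-\mu_M(p)|\le\|q^+-p\|_1^2+\tau\|q^+/p-\mathbf 1\|_1\le2\varepsilon^2+2\sqrt d\,\tau\varepsilon\le d^2\tau^2 .$$
We also have $|\widehat\mu-\mu_M(q^+)|\le d\tau^2$ and $|\mu_M(p)-\mu_{M^\star}(p)|\le\gamma e_k$. Combining these bounds with part 2 of Lemma 8, and choosing the constant in $Q$ large enough,
$$\|z-w^\star\|_\infty\le\gamma e_k+\frac{Q\tau^2}{2H}.$$

Update (6) is coordinatewise nondecreasing in both $w$ and $z$. Hence
$$e_{k+1}\le\max\left\{e_k-\frac\tau{100},\ \Big(1-\frac1{100H}\Big)e_k+\frac{Q\tau^2}{200H}\right\}.$$
Assume $e_k\le Q\tau^2$, which holds at $k=0$. The first term is at most $(1-2\beta)e_k$ by Lemma 7. The second is at most $(1-1/(200H))Q\tau^2$. Both are at most $(1-2\beta)Q\tau^2\le Q\tau_{k+1}^2$. ∎

### A.5 Counting interactions

*Proof of Theorem 1.* Let round $t$ belong to epoch $k$. We claim that
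$$\max_s\|\pi_t(s)-\pi^\circ(s)\|_1\le C\kappa^2d^2H^3\varepsilon_k,\qquad\operatorname{Gap}(\pi_t)\le CH^2\varepsilon_k,\qquad e_k\le C\kappa^2dH^3\varepsilon_k^2. \tag{12}$$
If $d\tau_k>1$, then $\varepsilon_k=1/100$ and all three bounds are trivial.

Otherwise $k\ge1$ and $\tau_k=100\varepsilon_k/d$. The third bound is Lemma 9. Lemmas 8 and 9 put both $p^{(k-1)}$ and $p^{(k)}$ within $CQ\tau_k$ of $\pi^\circ(s)$, so (8) gives the first bound. Both points also have gap at most $Cd\tau_k$ in $M_s(w_k)$. The local gap is convex and $1$-Lipschitz in $\ell_1$, so (8), Lemma 7, and (F1) give the second bound.

Since $1/\tau_j\le d/\varepsilon_j$, epoch $j$ needs $\widetilde{\mathcal O}(d^2\varepsilon_j^{-4})$ visits to each state. Apply (F2) with failure probability $\delta/2$ and sum over the geometric schedule:
$$t+1\le\widetilde{\mathcal O}\Big((L+1)\,d^2\sum_{j\le k}\varepsilon_j^{-4}\Big)=\widetilde{\mathcal O}\big((L+1)\,d^3H\,\varepsilon_k^{-4}\big).$$
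The logarithms of $k+2$ and $1/\varepsilon_k$ are $\mathcal O(\log(t+2))$, because each completed epoch $j$ lasts at least $10^{-4}\varepsilon_j^{-2}\ge1$ rounds. Hence $\varepsilon_k=\widetilde{\mathcal O}(\mathcal E_t)$. Substituting in (12) proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 The hard family

Let $o=(1/4,\ldots,1/4)$, and write $\alpha=n-c\mathbf 1$ for the game $G(n,c)$. Every $n\in\mathbb S$ has $\max_an_a\ge1/\sqrt{12}$ and $\|n\|_\infty\le\sqrt3/2$. Applying this to $n$ and $-n$,
$$\max_a\alpha_a\ge\tfrac17,\qquad\min_a\alpha_a\le-\tfrac17,\qquad\|\alpha\|_\infty\le1. \tag{13}$$
With $m=y_{+1}-y_{-1}$, the local gap at $w^\star$ equals
$$\frac{\max_a m\alpha_a+|\langle\alpha,x\rangle|}{16H}.$$
This identifies the equilibria as stated in Section 4.

By (13), $\|y-y^\star\|_1=|m|\le7\max_am\alpha_a$. Mixing $x$ with a pure action of the opposite sign reaches the plane $\langle\alpha,x\rangle=0$ within $\ell_1$ distance $14|\langle\alpha,x\rangle|$. The optimal policy $x=o+cn$ has all coordinates at least $1/8$. The analytic center $x^\circ$ satisfies $\sum_ax_a/x_a^\circ\le4$ by optimality, so $x^\circ\ge1/32$. Thus $\kappa\le224H$.

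### B.2 Information available near a fixed policy

**Lemma 10 (Information bound).** *Let $p$ be a positive policy that is optimal for the first player in both $G_0=G(n,c)$ and $G_1=G(n',c')$. Suppose $\|n'-n\|_2\le\theta$, where $0<\theta\le1/2$. For any uncoupled rules, let $\mathcal L_j$ be the law in $G_j$ of the seed, the rewards, and the first player's actions over $T$ rounds. Then*
$$\mathrm{KL}(\mathcal L_1\|\mathcal L_0)\le180\,\theta^2\sum_{t<T}\mathbb E_{G_1}\big[\mathrm{KL}(x_t\|p)+\mathrm{KL}(y_t\|y^\star)\big].$$

*Proof.* By conditioning on the seed, we may assume the rules are deterministic. Put $\zeta=\alpha'-\alpha$. Then $\langle\zeta,p\rangle=0$. Since $c'-c=\langle n'-n,p\rangle$, we also have $\|\zeta\|_\infty\le2\theta$.

**Refining the reward.** Generate the reward as $(1+v^1v^2)/2$, where $v\in\{\pm1\}^2$ has the following conditional laws in the two games:
$$P_0(v\mid a,b)=\tfrac14\big(1+v^1\alpha_a/4\big)\big(1+v^2b/2\big),\qquad P_1(v\mid a,b)=P_0(v\mid a,b)+\tfrac1{32}v^1v^2b\,\zeta_a .$$
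These give the correct reward means. Their ratio is $\ell=P_1/P_0=1+\theta\phi\psi$, where
$$\phi=\frac{v^1\zeta_a}{4\theta(1+v^1\alpha_a/4)},\qquad\psi=\frac{v^2b}{2(1+v^2b/2)},\qquad|\phi|,|\psi|\le1 .$$
Let $\mathbf a,\mathbf b,\mathbf v$ be the sequences over $T$ rounds, with joint law $\mathbb P_j$ in $G_j$. By data processing, it suffices to bound the divergence $D$ between the two laws of $(\mathbf a,\mathbf v)$. Unless indicated otherwise, expectations and mutual informations below are under $\mathbb P_1$.

Because the rules are uncoupled and $P_0$ factorizes, there are functions $U,V$ such that
$$\mathbb P_0=U(\mathbf a,\mathbf v)\,V(\mathbf b,\mathbf v),\qquad\mathbb P_1=U(\mathbf a,\mathbf v)\,V(\mathbf b,\mathbf v)\prod_t\ell_t. \tag{14}$$
In particular, $\mathbf a$ and $\mathbf b$ are independent given $\mathbf v$ under $\mathbb P_0$. Put $W_t=(\mathbf v,a_{<t},b_{>t})$. The chain rules for divergence and for mutual information give
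$$D\le\sum_t\mathbb E\log\ell_t-I(\mathbf a;\mathbf b\mid\mathbf v)\le\sum_t\big(\mathbb E\log\ell_t-I(a_t;b_t\mid W_t)\big). \tag{15}$$

**One round.** Given $W_t$, each factor $\ell_j$ with $j\ne t$ depends on the remaining actions of only one player. Summing out $a_{>t}$ and $b_{<t}$ in (14), the conditional law of $(a_t,b_t)$ takes the form
$$\nu=\frac{(f\otimes g)\,\ell_t}{\Gamma},\qquad\Gamma=1+\theta\bar\phi_t\bar\psi_t,\qquad\bar\phi_t=\mathbb E_f\phi_t,\quad\bar\psi_t=\mathbb E_g\psi_t .$$
Here $f,g$ are probability vectors determined by $W_t$, and $\Gamma\in[1/2,3/2]$. If $\nu_1,\nu_2$ are the marginals of $\nu$, expanding $\mathrm{KL}(\nu\|f\otimes g)$ in two ways gives
$$\mathbb E_\nu\log\ell_t-I_\nu(a_t;b_t)=\log\Gamma+\mathrm{KL}(\nu_1\|f)+\mathrm{KL}(\nu_2\|g).$$
Since $\nu_1/f=(1+\theta\phi_t\bar\psi_t)/\Gamma$, bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(\nu_1\|f)\le4\theta^2\bar\psi_t^2$. Likewise $\mathrm{KL}(\nu_2\|g)\le4\theta^2\bar\phi_t^2$.

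The first-order part of $\log\Gamma$ cancels on average. Indeed, $\mathbb E[1/\Gamma]=\mathbb E[1/\ell_t]=1$, so
$$\mathbb E\log\Gamma\le\mathbb E\big[\Gamma+1/\Gamma-2\big]=\mathbb E\frac{(\Gamma-1)^2}\Gamma\le\theta^2\,\mathbb E\big[\bar\phi_t^2+\bar\psi_t^2\big].$$
Together with (15), this yields
$$D\le5\theta^2\sum_t\mathbb E\big[\bar\phi_t^2+\bar\psi_t^2\big]. \tag{16}$$

**Bounding the posterior means.** Let $\mathbb Q$ be the law with independent rounds, each distributed as $p(a)\,y^\star(b)\,P_1(v\mid a,b)$. The sum in the statement of the lemma equals $\mathrm{KL}(\mathbb P_1\|\mathbb Q)$. Since $\langle\zeta,p\rangle=0$ and $y^\star$ is uniform,
$$\mathbb E_{\mathbb Q}[\phi_t/\ell_t\mid b_t,v_t]=0,\qquad\mathbb E_{\mathbb Q}[\psi_t/\ell_t\mid a_t,v_t]=0 .$$
Now $\bar\phi_t=\Gamma\,\mathbb E[\phi_t/\ell_t\mid W_t]$ and $|\phi_t/\ell_t|\le2$. Condition further on all of $\mathbf b$, and apply Jensen's and Pinsker's inequalities:
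$$\mathbb E\bar\phi_t^2\le18\,\mathbb E\,\mathrm{KL}\big(\mathbb P_1(a_t\mid\mathbf v,\mathbf b,a_{<t})\,\big\|\,\mathbb Q(a_t\mid v_t,b_t)\big).$$
By the chain rule, the right sides sum to at most $18\,\mathrm{KL}(\mathbb P_1\|\mathbb Q)$. For $\bar\psi_t$, condition on $(\mathbf v,\mathbf a,b_{>t})$ and use the chain rule in reverse time to obtain the same bound. Substituting in (16) proves the lemma. ∎

To use the lemma with high-probability guarantees, we modify the rules. Given $p$ and $t_0$, the rules *confined to $p$* act as follows at each round $t\ge t_0$:

* The first player computes its original proposal $x_t$, but plays $p$ if $\|x_t-p\|_2>2t^{-1/4}$.
* The second player does the same with $y_t$ and $y^\star$.

These rules are uncoupled. Their run can be coupled with the original run so that the two agree until the first replacement.

**Lemma 11 (Undetectable rotations).** *In the setting of Lemma 10, suppose $p\ge1/32$ and $T\ge t_0^2$. Under the rules confined to $p$, the laws of the proposal $x_T$ in $G_0$ and $G_1$ have total variation distance at most $160\,\theta T^{1/4}$.*

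*Proof.* Each round before $t_0$ contributes at most $\log64$ to the sum in Lemma 10. By the $\chi^2$ bound, each later round contributes at most $(32+2)\cdot4t^{-1/2}$. The sum is therefore at most $277\sqrt T$. Apply Pinsker's inequality. ∎

### B.3 The topological obstruction

*Proof of Theorem 2.* Suppose the probability in the theorem is at least $3/4$ for every $G\in\mathcal G$. Write $c_0=10^{-6}$, and let $\sigma(n,c)$ be the first player's component of $\sigma(G(n,c))$.

**The selection is continuous.** Fix $t\ge t_0$. The law of $x_t$ is continuous in $(n,c)$ in total variation. For $(n',c')$ close enough to $(n,c)$, the balls of radius $c_0t^{-1/4}$ around $\sigma(n,c)$ and $\sigma(n',c')$ both have probability above $1/2$ in $G(n,c)$. They therefore intersect. Since $t$ is arbitrary, $\sigma$ is continuous.

**Every point near $o$ is selected.** Call $(n,p)$ *selected* if $\|p-o\|_2\le1/8$ and $\sigma(n,\langle n,p\rangle)=p$. For a fixed policy $p$ in this ball, the map
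$$n\longmapsto\sigma(n,\langle n,p\rangle)-p$$
is continuous, takes values in $E$, and is orthogonal to $n$. It is thus a tangent vector field on the two-dimensional sphere $\mathbb S$. By the hairy ball theorem it has a zero, so $(n,p)$ is selected for some $n$.

**Small rotations barely move the selection.** Fix $T\ge t_0^2$ and $\theta=T^{-1/4}/640$. Let $(n,p)$ be selected, and let $n'$ be within spherical distance $\theta$ of $n$. We claim that
$$p'=\sigma(n',\langle n',p\rangle)\qquad\text{satisfies}\qquad\|p'-p\|_2\le\theta/256. \tag{17}$$
Otherwise, by continuity, we can move $n'$ toward $n$ until $\|p'-p\|_2=\theta/256$. Confine the rules to $p$. In either game, no replacement occurs through round $T$ on the event in the theorem.

By Lemma 11, the two laws of $x_T$ are within total variation distance $1/4$. In the second game, $x_T$ is therefore within $c_0T^{-1/4}$ of $p$ with probability at least $1/2$. It is also within $c_0T^{-1/4}$ of $p'$ with probability at least $3/4$. Hence $\theta/256\le2c_0T^{-1/4}$, which is false. This proves (17).

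Call the passage from $(n,p)$ to $(n',p')$ a *move*. Since $\langle n',p'\rangle=\langle n',p\rangle$, the new pair is again selected, provided $\|p'-o\|_2\le1/8$.

**Making two planes coincide.** Start with selected pairs whose points $p,\tilde p$ are $o\pm f/16$ for some $f\in\mathbb S$. By (17), during its first $8/\theta$ moves each point stays within $1/32$ of its start. Throughout those moves, the pairs remain selected and $\|p-\tilde p\|_2\ge1/16$.

First move one pair, at most $\pi/\theta+1$ times, until both have the same normal $n$. Let $\varphi\le\pi/2$ be the spherical distance from $n$ to the great circle orthogonal to $p-\tilde p$.

While $\varphi>\theta$, move both pairs to a common normal that is $\theta$ closer to this circle. The vector $p-\tilde p$ changes by at most $\theta/128$, so its direction changes by at most $\arcsin(\theta/8)\le\theta/2$. Thus $\varphi$ decreases by at least $\theta/2$. After at most $\pi/\theta$ such moves, $\varphi\le\theta$.

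Finally, move both pairs to a normal $n'$ on the circle. Each pair has now made at most $2\pi/\theta+2\le8/\theta$ moves. Since $\langle n',p\rangle=\langle n',\tilde p\rangle$, both final moves reach the same game, and hence the same selected point. By (17), the points before that move satisfied $\|p-\tilde p\|_2\le\theta/128<1/16$. This is a contradiction. ∎

## Appendix C. Proofs of Corollary 3 and Proposition 4

### C.1 Individual games

*Proof of Corollary 3.* Suppose the claim fails. Then there is $\varrho>0$ such that, on a set of games of positive measure, $\|\pi_t-\pi^\circ\|_1=o(t^{-1/4})$ with probability greater than $\varrho$. Choose a small open coordinate patch of $\{0<|c|<1/8\}$ that meets this set in positive measure.

The analytic center $x^\circ(n,c)$ is smooth by the implicit function theorem. Its optimality condition is $1/x^\circ\in\operatorname{span}\{\mathbf 1,n\}$. When $c\ne0$ we have $x^\circ\ne o$, so $n$ is, up to sign, the normalized projection of $1/x^\circ$ onto $E$. On a small enough patch, $n$ is therefore a Lipschitz function of $x^\circ$.

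Let $R_\vartheta$ rotate $E$ by the angle $\vartheta$ about a fixed axis bounded away from the normals in the patch. Define
$$\Phi_\vartheta(n,c)=\big(R_\vartheta n,\ \langle R_\vartheta n,\,x^\circ(n,c)\rangle\big).$$
The policy $x^\circ(G)$ remains optimal in $\Phi_\vartheta G$. There are constants $c_1,C_1>0$ such that, for small angles and games that remain in the patch,
$$c_1|\vartheta-\vartheta'|\le\|x^\circ(\Phi_\vartheta G)-x^\circ(\Phi_{\vartheta'}G)\|_2\le C_1|\vartheta-\vartheta'|. \tag{18}$$

Choose an integer $m>2/\varrho$, then $c_2=\min\{\varrho/320,1/C_1\}$, and then $0<\epsilon<\min\{1,c_1c_2/(2m)\}$. For some $t_0$, the patch contains a compact set $\mathcal F$ of positive measure on which
$$\mathbb P_G\big(\|\pi_t-\pi^\circ\|_1\le\epsilon t^{-1/4}\text{ for all }t\ge t_0\big)\ge\varrho .$$
As $\vartheta\to0$, the map $\Phi_\vartheta$ tends to the identity in $C^1$, so the measure of $\mathcal F\setminus\Phi_\vartheta^{-1}(\mathcal F)$ tends to zero. For large $T$, there is therefore $G\in\mathcal F$ such that
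$$G_j=\Phi_{jc_2T^{-1/4}/m}(G)\in\mathcal F\qquad(j=1,\ldots,m).$$

Confine the rules to $x^\circ(G)$. By (18), in $G_j$ no replacement occurs through round $T$ on the event above. Lemma 11 then shows that, in $G$, the proposal $x_T$ lies within $\epsilon T^{-1/4}$ of $x^\circ(G_j)$ with probability at least $\varrho-160c_2\ge\varrho/2$. These $m$ events are disjoint by (18), and $m\varrho/2>1$. This is a contradiction. ∎

### C.2 Random limits and observed actions

*Proof of Proposition 4.* Put $Z_t=8(2r_t-1)$, so that $|Z_t|\le8$ and $\mathbb E[Z_t\mid a_t,b_t]=b_t\alpha_{a_t}$.

*Part 1.* For $C\log(2/\delta)$ initial rounds, the second player uses $b=1$ and the first plays uniformly. With probability at least $1-\delta/2$, the first player estimates every $\alpha_a$ to within $1/200$. By (13), it finds actions $i,j$ with $\alpha_i\ge1/8$ and $\alpha_j\le-1/8$.

From then on, it plays $i$ with some probability $\xi\in[1/9,8/9]$ and plays $j$ otherwise. Let $h(\xi)=\xi\alpha_i+(1-\xi)\alpha_j$. Its zero $\xi^\star$ lies in $[1/9,8/9]$ and defines an optimal policy. Start with $\xi_0=1/2$ and put $\epsilon_k=(127/128)^k$. Phase $k$ has two blocks, each of $\lceil C\epsilon_k^{-2}\log((k+2)/\delta)\rceil$ rounds.

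* In the first block, the second player uses $y^\star$. It averages $Z_tb_t$ and truncates to $[-1,1]$, obtaining an estimate $\widehat h$ of $h(\xi_k)$.
* In the second block, it uses the policy with mean action $\widehat h$. The first player averages $Z_t\mathbf 1\{a_t=i\}/\xi_k$, obtaining an estimate $\widehat g$ of $\alpha_i\widehat h$.

The first player then sets $\xi_{k+1}=\operatorname{clip}(\xi_k-\widehat g/2,\,1/9,\,8/9)$.

With probability at least $1-\delta/2$, both estimates are accurate to $\epsilon_k$ in every phase. Since $\alpha_i(\alpha_i-\alpha_j)/2\in[1/64,1]$,
$$|\xi_{k+1}-\xi^\star|\le\tfrac{63}{64}|\xi_k-\xi^\star|+\epsilon_k .$$
Induction gives $|\xi_k-\xi^\star|\le128\epsilon_k$, and hence $|\widehat h|\le257\epsilon_k$. Both policies in phase $k$ are thus within $\mathcal O(\epsilon_k)$ of one equilibrium. The phase lengths grow geometrically, so $\epsilon_k=\widetilde{\mathcal O}((t+1)^{-1/2})$.

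*Part 2.* The second player always uses $y^\star$, and the first starts at $o$. Whenever $x_t\ge1/8$, the vector $Z_tb_t\mathbf e_{a_t}/x_t(a_t)$ is bounded and has conditional mean $\alpha$. The first player averages these vectors, finds parameters $(\widehat n,\widehat c)$ in $\mathcal G$ for which $\widehat n-\widehat c\mathbf 1$ is nearest to the average, and plays $o+\widehat c\,\widehat n$. All coordinates of this policy are at least $1/8$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ the parameter error is $\widetilde{\mathcal O}((t+1)^{-1/2})$ at all rounds. The policies therefore converge at this rate to $(o+cn,\,y^\star)$, which depends only on the game. ∎
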